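\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{counterexample}{Counterexample}[section]
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A gap in Kendall's tau for reversed hazard rate ordering of largest order statistics from multiple-outlier exponential models with Archimedean dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
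We ask how much Archimedean dependence is compatible with the reversed hazard rate comparison, under weak supermajorization, of the largest order statistics from multiple-outlier exponential models. If the comparison holds for all samples of size at most $n$, then Kendall's tau lies within $O(1/\log n)$ of $0$ or of $1$. No shape condition is placed on the generator. Two explicit families fill intervals of length of order $1/\log n$ at the two ends, so the rate is sharp. Suppose instead that the comparison is required at all sample sizes, but only when the short-lived group is at most $N$ times as large as the long-lived group; a theorem of Das and Kayal imposes this restriction with $N=1$. Then the supremum of Kendall's tau has exact order $1/\log(N+1)$. For Pareto baselines, in contrast, every value in $[0,1)$ is attained at all sample sizes.

\section{Introduction}
A parallel system with component lifetimes $X_1,\cdots,X_m$ fails at the largest order statistic $X_{m:m}$. In the scale model, $X_i$ has distribution function $F(\lambda_ix)$ for a baseline $F$. In the multiple-outlier version of the model, $p$ components have parameter $\lambda_1$ and the other $q=m-p$ have parameter $\lambda_2$. We always take $\lambda_1\le\lambda_2$, so that $p$ counts the long-lived components. Let $Y_1,\cdots,Y_m$ be a second such sample, with parameters $\mu_1\le\mu_2$ and with the same baseline and copula. This paper is about the implication
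\begin{equation}\label{main}
(\underbrace{\lambda_1,\cdots,\lambda_1}_{p},\underbrace{\lambda_2,\cdots,\lambda_2}_{q})\succeq^{w}
(\underbrace{\mu_1,\cdots,\mu_1}_{p},\underbrace{\mu_2,\cdots,\mu_2}_{q})
\ \Rightarrow\ Y_{m:m}\le_{rh}X_{m:m}.
\end{equation}

For independent exponential components, \eqref{main} holds for all $p$ and $q$. \citet{DKR} proved the reversed hazard rate order under majorization of arbitrary parameter vectors. \citet{MM} and \citet{KT} obtained it under weak supermajorization for classes of baselines containing the exponential. \citet{BT} reached the likelihood ratio order when $\lambda_1\le\mu_1\le\mu_2\le\lambda_2$ and $p\le q$.

Under dependence, the usual stochastic order is well understood. \citet{LFL} treated scale models with Archimedean copulas. It follows from Corollary 3.1 of \citet{Tor} that, for exponential components, \eqref{main} with $\le_{st}$ in place of $\le_{rh}$ holds for every Archimedean copula; see also \citet{AHO}. For stronger orders, several sufficient conditions are available. \citet{NTA} studied dependent multiple-outlier models. \citet{LL} obtained the reversed hazard rate order of maxima in the proportional reversed hazard rate model, and \citet{PKP} did so in the proportional odds model with a log-concave generator. \citet{AKI} compared heterogeneous and homogeneous exponential samples in the hazard rate and dispersive orders.

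The closest result to ours is Theorem 3.4 of \citet{DK}. It gives \eqref{main} for an Archimedean copula with generator $\psi$ under three kinds of hypotheses:
\begin{itemize}
\item[(a)] $\psi$ is log-concave and satisfies two further monotonicity conditions;
\item[(b)] the baseline hazard rate $r(x)$ is decreasing, and $xr(x)$ is decreasing and convex;
\item[(c)] $q\le p$.
\end{itemize}
Hypothesis (a) rules out positive dependence. Hypothesis (b) admits the Pareto baseline but not the exponential one. Hypothesis (c) is not needed under independence. It is natural to hope for a version with exponential components, positive dependence and arbitrary $p$ and $q$. We determine, up to absolute constants, how far one can go in this direction. Let $\tau$ denote Kendall's tau of the copula.
\begin{itemize}
\item If \eqref{main} holds for the exponential baseline whenever $p+q\le n$, then
$$\min\{|\tau|,\,1-\tau\}\le K/\log n$$
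for an absolute constant $K$ (Theorem \ref{gap}). Both alternatives occur, and in each the order $1/\log n$ is attained (Theorems \ref{strong} and \ref{weak}). Thus, in large systems, the comparison can survive very weak or very strong dependence, but nothing in between.
\item If \eqref{main} holds for the exponential baseline whenever $q\le Np$, then $\tau\le K/\log(N+1)$ (Theorem \ref{ratio}). This order is attained too. In particular, under (c) a fixed positively dependent copula works at all sample sizes (Theorem \ref{weak}), whereas without any restriction on $p$ and $q$ only independence does (Corollary \ref{indep}).
\item For a Pareto baseline, \eqref{main} holds for all $p$ and $q$ under every Joe copula (Theorem \ref{pareto}). Hence the gap depends on the baseline.
\end{itemize}
We are not aware of an earlier restriction on Kendall's tau derived from \eqref{main}.

Section 2 collects definitions and lemmas. Subsection 3.1 proves the restrictions on $\tau$, and Subsection 3.2 gives the constructions. Section 4 contains some closing comments. The words increasing and decreasing are used in the weak sense, and logarithms are natural.

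\section{Basic notions}
We follow \citet{MOA} for majorization and \citet{SS} for stochastic orders.

\begin{definition}
Let $\bl,\bmu\in(0,\infty)^m$ have their coordinates arranged increasingly. We write $\bl\succeq^w\bmu$ if $\sum_{i=1}^l\lambda_i\le\sum_{i=1}^l\mu_i$ for $l=1,\cdots,m$.
\end{definition}

\begin{definition}
We write $Y\le_{rh}X$ if $F_X(s)F_Y(t)\le F_X(t)F_Y(s)$ for all $s\le t$. Where both distribution functions are positive and differentiable, this says that $F_Y'/F_Y\le F_X'/F_X$.
\end{definition}

A generator is a continuous function $\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$ which is strictly decreasing up to $s^*=\sup\{s:\psi(s)>0\}$. Its inverse is denoted by $\phi$. It is $n$-monotone if $(-1)^j\psi^{(j)}\ge0$ on $(0,\infty)$ for $j\le n-2$ and $(-1)^{n-2}\psi^{(n-2)}$ is decreasing and convex. It is completely monotone if this holds for all $n$; it is then positive and log-convex. The next lemma lists known facts, all of which can be found in \citet{MN}.

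\begin{lemma}\label{known}
The function $\psi(\phi(u_1)+\cdots+\phi(u_n))$ is a copula if and only if $\psi$ is $n$-monotone. In that case $\psi(s)=E(1-s/Z)_+^{n-1}$ for a positive random variable $Z$, and Kendall's tau of each bivariate margin satisfies
$$\tau=1-4\int_0^{s^*}s\,\psi'(s)^2\,ds\ \ge\ -\frac1{2n-3}.$$
\end{lemma}

In the rest of this section $\psi$ is $n$-monotone for some $n\ge4$, so it is twice continuously differentiable. Put
$$\delta=\frac1{n-1},\qquad \ell=-\frac{\psi'}{\psi},\qquad \chi=-\frac{\ell'}{\ell},\qquad \ell_\delta=\ell\,\psi^\delta\quad\text{on }(0,s^*),$$
and let $\ell_\delta=0$ on $[s^*,\infty)$. By Lemma \ref{known} and Minkowski's inequality, $\psi^\delta$ is convex. Therefore
\begin{equation}\label{almost}
\ell_\delta\text{ is decreasing,}\qquad\text{that is,}\qquad \chi\ge-\delta\ell .
\end{equation}
If $\psi$ is log-convex, then $\ell$ itself is decreasing and $\chi\ge0$.

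Given a baseline $F$, define on $\{0<F<1\}$
$$h(y)=\phi(F(y)),\qquad g(y)=-h'(y),\qquad b(y)=y\,g(y),\qquad \eta(y)=\frac{b(y)}{h(y)}.$$
For $\by=(y_1,\cdots,y_m)$ with $S=\sum_ih(y_i)<s^*$, let
$$R(\by)=\ell(S)\sum_{i=1}^mb(y_i).$$
For a parameter vector $\bl$, the distribution function of $X_{m:m}$ is $\psi(\sum_ih(\lambda_ix))$, and its reversed hazard rate is $R(x\bl)/x$. Differentiation gives
\begin{equation}\label{D}
\frac{\partial R}{\partial y_i}=-\ell(S)D_i,\qquad D_i=-b'(y_i)-A\,g(y_i),\qquad A=\chi(S)\sum_{j=1}^mb(y_j).
\end{equation}
Throughout, $X_{m:m}$ and $Y_{m:m}$ correspond to $\bl$ and $\bmu$, respectively. The following is the standard Schur-type criterion, in the form that we need.

\begin{lemma}\label{crit}
Let $\bl\succeq^w\bmu$, both arranged increasingly, and let $x>0$. If $D_1\ge\cdots\ge D_m\ge0$ on the segment from $x\bl$ to $x\bmu$, then $R(x\bmu)\le R(x\bl)$.
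\end{lemma}
\begin{proof}
Put $D_{m+1}=0$. The derivative of $R$ along the segment is
$$-x\ell(S)\sum_iD_i(\mu_i-\lambda_i)=-x\ell(S)\sum_l(D_l-D_{l+1})\sum_{i\le l}(\mu_i-\lambda_i)\le0.\qedhere$$
\end{proof}

From now on, except in Theorem \ref{pareto}, the baseline is $F(y)=1-e^{-y}$. Then $h$ is a decreasing bijection from $(0,\infty)$ onto $(0,s^*)$. It is convex, because $\phi$ is convex and decreasing and $F$ is concave. Differentiating $\psi(h(y))=F(y)$ gives
\begin{equation}\label{k}
\ell(h(y))\,b(y)=k(y),\qquad\text{where }k(y)=\frac{y}{e^y-1}.
\end{equation}

\begin{lemma}\label{klem}
For $y>0$ we have $k''(y)\ge(1+y)e^{-y}/6$ and $-1/2\le k'(y)<0$. Moreover, $1-y/2\le k(y)\le(1+y)e^{-y}\le1$, and $k(y)/k(x)\ge e^{x-y}$ for $x\le y$.
\end{lemma}
\begin{proof}
With $v=1-e^{-y}$, we have $e^yk''(y)=M(y)/v^3$, where $M(y)=y-2+(y+2)e^{-y}$. Now $M(0)=0$ and, since $(1+y)e^{-y}\le1$,
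$$M'(y)=v+(1-v)\log(1-v)\ge\frac{v^2}2+\frac{v^3}6\ge\frac{d}{dy}\,\frac{(1+y)v^3}{6}.$$
This proves the first bound. The others follow from $k(0+)=1$, $k'(0+)=-1/2$, $k'(\infty)=0$, and the fact that $e^yk(y)=y+k(y)$ is increasing.
\end{proof}

The last lemma of this section connects these functions with Kendall's tau.

\begin{lemma}\label{tau}
We have $\eta(y)\ge y$, and
\begin{align}
1-\tau&=4\int_0^\infty\frac{ye^{-2y}}{\eta(y)}\,dy,\label{tau1}\\
\tau&\le\delta+4\int_0^\infty e^{-y}\left(1-\frac{\ell_\delta(2h(y))}{\ell_\delta(h(y))}\right)dy.\label{tau2}
\end{align}
If $\psi$ is log-convex, then $\tau=2\int_0^\infty s|\ell'(s)|\psi(s)^2ds$.
\end{lemma}
\begin{proof}
At $s=h(y)$ we have $s|\psi'(s)|=ye^{-y}/\eta(y)$. This gives \eqref{tau1}. Convexity of $\psi$ gives $s|\psi'(s)|\le1-\psi(s)=e^{-y}$, and so $\eta(y)\ge y$.

The function $s\ell_\delta\psi^2$ is at most $\psi(1-\psi)$, so it vanishes at $0$ and at $s^*$. Also, $\int\ell_\delta\psi^2ds=1/(2+\delta)$. Using $|\psi'|\ge\ell_\delta\psi$ and integrating by parts,
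$$1-\tau\ge4\int_0^{s^*}s\,\ell_\delta\,\psi|\psi'|\,ds=\frac2{2+\delta}-2\int_0^{s^*}s|\ell_\delta'|\psi^2\,ds.$$
For log-convex $\psi$, the same computation with $\delta=0$ is an equality, which is the last assertion. In general, $s\psi(s)^2\le2\int_{s/2}^s\psi(t)^2dt$, and Tonelli's theorem yields
$$\tau\le\delta+4\int_0^{s^*}\psi(t)^2\big(\ell_\delta(t)-\ell_\delta(2t)\big)\,dt.$$
Since $\psi^2\ell_\delta\le|\psi'|$, the substitution $t=h(y)$ gives \eqref{tau2}.
\end{proof}

\section{Main Results}
We say that a $(p+q)$-monotone generator has property $\RR(p,q)$ if \eqref{main} holds, for the exponential baseline, for all $0<\lambda_1\le\lambda_2$ and $0<\mu_1\le\mu_2$.

\subsection{Restrictions imposed by the ordering}
The gap is already forced by samples with a single long-lived outlier.

\begin{assumption}\label{ass}
The generator $\psi$ is $n$-monotone, where $n\ge2$, and has property $\RR(1,q)$ for $q=1,\cdots,n-1$.
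\end{assumption}

\begin{theorem}\label{gap}
There is an absolute constant $K$ such that, under Assumption \ref{ass},
$$\min\{|\tau|,\,1-\tau\}\le\frac K{\log n}.$$
\end{theorem}

We write $L=\log n$, $s_0=h(1/(2L))$ and $\rho(y)=\eta(y)/(1+y)$. ``Large $n$'' means larger than an absolute constant. The idea of the proof is that $\rho$ cannot cross the level $200$ on a long interval. Staying below that level forces $\tau$ to be near $0$, and staying above it forces $\tau$ to be near $1$. We first extract two consequences of the ordering.

\begin{lemma}\label{nec}
Let Assumption \ref{ass} hold with $n$ large.
\begin{itemize}
\item[(i)] There is a differentiable, convex and decreasing function $\hat b$ on $[1/(2L),\infty)$ such that $b\le\hat b\le2b$.
\item[(ii)] Let $y\ge1/L$, $x\le y$ and $h(x)\le2s_0$. If $h(z)=h(y)/m$ with $m\in\{1,\cdots,n\}$, then
\begin{equation}\label{key}
\frac{\eta(y)}{\eta(z)}\ge\frac{k(y)}{k(x)}-\frac{b(y)}{b(x)}-\frac1L.
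\end{equation}
\end{itemize}
If $\psi$ is log-convex, then (i) holds on $(0,\infty)$, and (ii) holds for all $0<x\le y$ without the term $1/L$.
\end{lemma}
\begin{proof}
Since $\psi^\delta$ is convex and $\psi(s_0)\ge1/(4L)$,
$$1-\psi(3s_0)^\delta\le3\big(1-\psi(s_0)^\delta\big)\le3\delta\log(4L)\le1/L.$$
In particular $3s_0<s^*$. Together with \eqref{almost}, this gives
\begin{equation}\label{near}
(1-1/L)\,\ell(t)\le\ell_\delta(t)\le\ell_\delta(s)\le\ell(s),\qquad0<s\le t\le3s_0.
\end{equation}

(i) Let $1/(2L)\le y_1<y_2$. Property $\RR(1,1)$ gives $R(y_1+t,y_2-t)\le R(y_1,y_2)$ for small $t>0$. Hence $D_1\ge D_2$, that is,
$$b'(y_2)-b'(y_1)\ge A\,\big(g(y_1)-g(y_2)\big).$$
Here $g(y_1)\ge g(y_2)$. By \eqref{almost}, \eqref{near} and \eqref{k},
$$A\ge-\delta\,\ell(S)\big(b(y_1)+b(y_2)\big)\ge-\delta\,\frac{k(y_1)+k(y_2)}{1-1/L}\ge-3\delta.$$
So $\hat b=b+3\delta h$ is convex. Since $h=b/\eta\le2Lb$ on this range, $b\le\hat b\le2b$. Finally, $\hat b$ is positive and convex, and $\int_y^\infty\hat b(z)\,dz/z\le2h(y)<\infty$. It must therefore be decreasing.

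(ii) For $m=1$ this follows from $k(y)\le k(x)$. For $m\ge2$ we have $x<z$, and $\RR(1,m-1)$ gives $R(z,\cdots,z)\le R(x,z,\cdots,z)$. Put $\omega=mb(z)/b(y)=\eta(z)/\eta(y)$. By \eqref{k},
\begin{equation}\label{hom}
R(z,\cdots,z)=k(y)\,\frac{\eta(z)}{\eta(y)}=k(y)\,\omega.
\end{equation}
At $(x,z,\cdots,z)$ we have $h(x)\le S\le3s_0$. Thus \eqref{near} gives
$$(1-1/L)\,k(y)\,\omega\le\ell(h(x))\big(b(x)+mb(z)\big)=k(x)\left(1+\omega\,\frac{b(y)}{b(x)}\right).$$
Dividing by $\omega k(x)$ and using $k(y)\le k(x)$, we obtain \eqref{key}.

If $\psi$ is log-convex, then $s^*=\infty$, $A\ge0$ and $\ell$ is decreasing everywhere. The same arguments then apply on $(0,\infty)$, with $\hat b=b$ and without the factor $1-1/L$.
\end{proof}

Define an increasing map $T$ by $h(Ty)=h(y)/n$. The next lemma says that, where $\rho$ is large, one step of $T$ increases $\eta$ only a little.

\begin{lemma}\label{step}
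Let Assumption \ref{ass} hold with $n$ large. Let $y\ge1/L$, or let $y>0$ and $\psi$ be log-convex. If $\rho(y)\ge200$ and $\eta(y)\le L$, then
\begin{equation}\label{stepeq}
\frac{\eta(y)}{\eta(Ty)}\ge1-\frac7{\sqrt{\rho(y)}}\ge\frac12\qquad\text{and}\qquad\log\frac{Ty}{y}\ge\frac{L}{8\eta(y)}.
\end{equation}
\end{lemma}
\begin{proof}
Write $\eta=\eta(y)$, $\rho=\rho(y)$ and $\hat\beta=-y\hat b'(y)/\hat b(y)\ge0$. By convexity,
\begin{equation}\label{tangent}
\hat b(y(1+t))\ge\hat b(y)(1-\hat\beta t),\qquad t\ge-1/2.
\end{equation}
For $0\le t\le1/(\hat\beta+1)$ we have $(1-\hat\beta t)/(1+t)\ge1-(\hat\beta+1)t$. Therefore
$$h(y)=\int_0^\infty\frac{b(y(1+t))}{1+t}\,dt\ge\frac{\hat b(y)}{4(\hat\beta+1)}.$$
Thus $\eta\le4(\hat\beta+1)$, and so $\hat\beta\ge\eta/5$.

Take $\zeta=3/\sqrt{(1+y)\eta}\le1/2$ and $x=y(1-\zeta)$. Lemma \ref{klem} and \eqref{tangent} give
$$\frac{k(y)}{k(x)}\ge1-y\zeta\ge1-\frac3{\sqrt\rho},\qquad\frac{b(y)}{b(x)}\le\frac{2}{\hat\beta\zeta}\le\frac{10}{3\sqrt\rho}.$$
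Also $1/L\le1/\rho\le2/(3\sqrt\rho)$. Define $z_m$ by $h(z_m)=h(y)/m$. Then \eqref{key} gives $\eta/\eta(z_m)\ge1-7/\sqrt\rho\ge1/2$ for all $m\le n$. The case $m=n$ is the first assertion.

For $m<n$ and $z\in[z_m,z_{m+1}]$ we have $b(z)\le\hat b(z_m)\le2b(z_m)$ and $h(z)\ge h(z_m)/2$. Hence $\eta(z)\le4\eta(z_m)\le8\eta$. It follows that
$$L=\log\frac{h(y)}{h(Ty)}=\int_y^{Ty}\frac{\eta(z)}z\,dz\le8\eta\log\frac{Ty}y.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
By enlarging $K$, we may assume that $n$ is large. Put $\eps=10^{-5}$ and $I=[1/L,\eps L]$.

Suppose that $\rho(y)=200$ for some $y\in I$. Then $\eta(y)\le L$, so Lemma \ref{step} applies. Since $Ty\le\eta(Ty)\le400(1+y)$, it gives
$$L\le1600\,(1+y)\log\big(400(1+1/y)\big).$$
For $y\le1$ the right side is at most $3200\log(400(1+L))<L$. For $y\ge1$ it is at most $3200\,\eps L\log800<L$. This is a contradiction. As $\rho$ is continuous, only two cases remain.

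\medskip\noindent
Case I: $\rho<200$ on $I$. Then
$$\log\frac{h(1/L)}{h(\eps L)}=\int_I\frac{\eta(y)}y\,dy\le200\big(\eps L+\log(\eps L^2)\big)<L.$$
So $T(1/L)>\eps L$, and $\eta(Ty)\ge Ty\ge\eps L$ for every $y\in I$.

Fix $y\in I$, put $s=h(y)$, and define $x$ by $h(x)=2s$. This is possible because $2s\le2s_0<s^*$. Concavity of $1-\psi$ gives $e^{-x}\le2e^{-y}$, so $k(y)/k(x)\ge1/2$ by Lemma \ref{klem}. By \eqref{k}, inequality \eqref{key} with $m=n$ reads
$$\frac{k(y)}{k(x)}\left(1-\frac{\ell(2s)}{\ell(s)}\right)\le\frac{\eta(y)}{\eta(Ty)}+\frac1L.$$
By \eqref{near}, $\ell_\delta(2s)/\ell_\delta(s)\ge(1-1/L)\,\ell(2s)/\ell(s)$. Hence
$$1-\frac{\ell_\delta(2s)}{\ell_\delta(s)}\le\frac{400(1+y)}{\eps L}+\frac3L.$$
Outside $I$, the left side is at most $1$. Now \eqref{tau2} gives
$$\tau\le\delta+4e^{-\eps L}+\frac{16+3200/\eps}{L}.$$
With the lower bound in Lemma \ref{known}, we get $|\tau|\le K/L$.

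\medskip\noindent
Case II: $\rho>200$ on $I$. We first show that
\begin{equation}\label{big}
\eta(y)\ge\eps L/4\qquad\text{for all }y\ge1.
\end{equation}
Let $y_j=T^jy$. Since $\eta(y_j)\ge y_j\to\infty$, there is a least $J\ge0$ with $\eta(y_J)>\eps L$. For $j<J$ we have $1\le y_j\le\eta(y_j)\le\eps L$, so $y_j\in I$ and Lemma \ref{step} applies. It gives
$$\eta(y_{j+1})\le2\eta(y_j),\qquad y_{j+1}\ge e^{1/(8\eps)}y_j\ge8(1+y_j).$$
Thus $\rho(y_{j+1})\le\rho(y_j)/4$. Counting backwards from $J$, we find $\rho(y_{J-i})\ge200\cdot4^{i-1}\ge49\cdot4^i$ for $1\le i\le J$. The first inequality in \eqref{stepeq} now yields
$$\eta(y)\ge\eta(y_J)\prod_{i=1}^J(1-2^{-i})\ge\frac{\eps L}4,$$
which is \eqref{big}.

Next let $1/L\le y<1$ and $\eta(y)\le L$. If $Ty\ge1$, then $\eta(y)\ge\eta(Ty)/2\ge\eps L/8$. If $Ty<1$, then $L\le8\eta(y)\log(1/y)$. Altogether,
\begin{equation}\label{big2}
\frac1{\eta(y)}\le\frac{8/\eps+8\log^+(1/y)}{L}\qquad\text{for all }y\ge1/L.
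\end{equation}
For $y<1/L$, the integrand in \eqref{tau1} is at most $1$. Hence $1-\tau\le(12+8/\eps)/L$.
\end{proof}

Every comparison used in this proof has $\lambda_1\le\mu_1\le\mu_2\le\lambda_2$ and $p\le q$, and the likelihood ratio order implies the reversed hazard rate order. So the same gap constrains any Archimedean version of the theorem of \citet{BT}.

\begin{corollary}\label{indep}
A generator has property $\RR(p,q)$ for all $p$ and $q$ if and only if its copula is the independence copula.
\end{corollary}
\begin{proof}
Such a generator is completely monotone, hence log-convex. By \eqref{tau1}, $\tau<1$. Letting $n\to\infty$ in Theorem \ref{gap} gives $\tau=0$. By the last assertion of Lemma \ref{tau}, $\ell$ is constant, which means independence. Conversely, for $\psi(s)=e^{-s}$ we have $D_i=-k'(y_i)$, and Lemmas \ref{crit} and \ref{klem} apply.
\end{proof}

We now relax hypothesis (c) from $q\le p$ to $q\le Np$, with no bound on the sample size. Here the strongly dependent alternative disappears.

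\begin{theorem}\label{ratio}
There is an absolute constant $K$ with the following property. If $N\ge1$ is an integer and $\psi$ has property $\RR(p,q)$ whenever $q\le Np$, then
$$0\le\tau\le\frac{K}{\log(N+1)}.$$
\end{theorem}
\begin{proof}
The generator is completely monotone, so it is log-convex and $\tau\ge0$. Assumption \ref{ass} holds with $n=N+1$, which we may take to be large. It suffices to exclude Case II of the preceding proof. Suppose that Case II holds. By \eqref{big2}, $\eta>1000$ on $[1/L,\infty)$.

We claim that $\rho>200$ on $(0,1/L)$ as well. Otherwise there is a largest $y_0<1/L$ with $\rho(y_0)=200$, and $\eta(y_0)\le250$. Let $y_j=T^jy_0$, and let $J$ be the least index with $y_J\ge1/L$. We prove by induction that $\eta(y_j)\le1000$ for $j\le J$, which is a contradiction at $j=J$.

Assume the bound for the indices $0,\cdots,j$, where $j<J$. Lemma \ref{step} gives $\eta(y_{i+1})\le2\eta(y_i)$ and $y_{i+1}\ge2y_i$ for $i\le j$. Since $b=\eta h$, it follows that $b(y_i)/b(y_0)\le(2/n)^i$. The log-convex form of \eqref{key}, with $x=y_0$, gives
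$$\frac{\eta(y_i)}{\eta(y_{i+1})}\ge1-y_i-(2/n)^i,\qquad1\le i\le j.$$
The subtracted terms sum to at most $2/L+4/n\le1/2$. Therefore $\eta(y_{j+1})\le2\eta(y_1)\le4\eta(y_0)\le1000$. This proves the claim. At $s=h(y)$ we have $s\ell(s)=k(y)/\eta(y)$, so $s\ell(s)$ is bounded on $(0,\infty)$.

On the other hand, define $z_m$ by $h(z_m)=h(1)/m$. By \eqref{hom}, for $m$ equal coordinates,
$$R(z_m,\cdots,z_m)\ge k(1)\,z_m/\eta(1)\to\infty\qquad\text{as }m\to\infty.$$
Fix $m\ge2$ for which the left side is at least $2$. For $z\le z_m$ and $s=h(z)$, property $\RR(m-1,1)$ gives
$$2\le R(z,\cdots,z)=k(z)\,\frac{m\,\ell(ms)}{\ell(s)}\le\frac{ms\,\ell(ms)}{s\,\ell(s)}.$$
This holds for all $s\ge h(z_m)$, so $s\ell(s)$ is unbounded. Hence Case II is impossible.
\end{proof}

The restrictions on $\tau$ are not sufficient for the ordering, as the following counterexample shows.

\begin{counterexample}
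Take the Gumbel generator $\psi(s)=\exp(-s^{1/\theta})$ with $\theta>1$. Its Kendall's tau, $1-1/\theta$, can be any number in $(0,1)$. Here $\ell(s)=s^{1/\theta-1}/\theta$ and $R(z,z)=2^{1/\theta}k(z)$, which exceeds $1$ for small $z$. Fix such a $z$. As $x\to0$, we have $R(x,z)\le k(x)+\ell(h(x))b(z)\to1$. Thus even $\RR(1,1)$ fails.
\end{counterexample}

\subsection{Copulas for which the ordering holds}
We show that the rates in Theorems \ref{gap} and \ref{ratio} cannot be improved. The first construction is for strong dependence, and it allows arbitrary parameter vectors.

\begin{theorem}\label{strong}
For $c\ge1$, the function
$$\psi(s)=1-\big(1+s^{-1/c}\big)^{-c}$$
is a completely monotone generator with $\tau=1-2/(2c+1)$. Let $2\le m\le n$ and $c\ge5\log n$. Then, for the exponential baseline and all $\bl,\bmu\in(0,\infty)^m$,
$$\bl\succeq^w\bmu\ \Rightarrow\ Y_{m:m}\le_{rh}X_{m:m}.$$
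\end{theorem}
\begin{proof}
We have $-\psi'(s)=(1+s^{1/c})^{-c-1}$. This is a completely monotone function of the Bernstein function $s^{1/c}$, so $\psi$ is completely monotone. With $\beta(y)=-yb'(y)/b(y)$, direct computation gives
$$h(y)=(e^{y/c}-1)^{-c},\qquad\eta(y)=\frac y{1-e^{-y/c}}=y+c\,k(y/c),\qquad\beta(y)=\eta(y)-1+k(y/c).$$
By \eqref{tau1}, $1-\tau=4\int_0^\infty e^{-2y}(1-e^{-y/c})\,dy=2/(2c+1)$.

Now let $c\ge5\log n$, so that $c>3$. Lemma \ref{klem} gives
\begin{equation}\label{slopes}
0\le\eta'\le1,\qquad1/4\le\beta'\le1,\qquad c\le\beta\le\eta.
\end{equation}
Fix $\by$. Define $u$ by $h(u)=S$, and put $w_j=h(y_j)/S$ and $\bar\eta=\sum_jw_j\eta(y_j)$. Then $y_j\ge u$. Since $(e^t-1)/t$ is increasing,
$$\frac{y_j}u\le\frac{e^{y_j/c}-1}{e^{u/c}-1}=w_j^{-1/c}.$$
By concavity, $\sum_jw_j^{1-1/c}\le m^{1/c}\le e^{1/5}<5/4$. Hence
$$0\le\bar\eta-\eta(u)\le\sum_jw_j(y_j-u)\le u/4.$$
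Put $a=\chi(S)b(u)\ge0$. Logarithmic differentiation of \eqref{k} gives
$$a=\beta(u)+1-u-k(u)\le\beta(u)-u/2\le\eta(u).$$
Consequently,
$$A=a\,\frac{\bar\eta}{\eta(u)}\le a+\bar\eta-\eta(u)\le\beta(u)-\frac u4.$$
By \eqref{slopes}, $\beta(y)-A\ge y/4$ for all $y\ge u$. With $A$ held fixed, the function $D(y)=g(y)(\beta(y)-A)$ is therefore positive on $[u,\infty)$, and
$$\frac{D'(y)}{D(y)}=-\frac{\beta(y)+1}y+\frac{\beta'(y)}{\beta(y)-A}\le\frac{3-c}y<0.$$
Since $D_i=D(y_i)$ by \eqref{D}, Lemma \ref{crit} completes the proof.
\end{proof}

For weak dependence we use the Ali--Mikhail--Haq generator $\psi(s)=(1-\theta)/(e^s-\theta)$, $0\le\theta<1$. It is completely monotone. The known formula for its Kendall's tau \citep{Nel} expands as
\begin{equation}\label{amhtau}
\tau=\frac43\sum_{j\ge1}\frac{\theta^j}{j(j+1)(j+2)}\ge\frac{2\theta}9.
\end{equation}

\begin{theorem}\label{weak}
Let $N\ge1$. Consider the exponential baseline and the Ali--Mikhail--Haq generator with $0\le\theta\le1/(30+3\log N)$. Then
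\begin{itemize}
\item[(i)] $\bl\succeq^w\bmu\Rightarrow Y_{m:m}\le_{rh}X_{m:m}$ for all $\bl,\bmu\in(0,\infty)^m$, provided $2\le m\le N$;
\item[(ii)] property $\RR(p,q)$ holds whenever $q\le Np$.
\end{itemize}
\end{theorem}
\begin{proof}
In (i), let $\by$ be arbitrary and take $i\ne j$ with $y_i\le y_j$. In (ii), let $\by$ have $p$ coordinates equal to $y_i$ and $q$ coordinates equal to $y_j\ge y_i$, with $i$ in the first group and $j$ in the second. By Lemma \ref{crit}, it suffices to show $D_i\ge D_j\ge0$ in both situations.

Put $H(y)=e^{-h(y)}=(1-e^{-y})/(1-\theta e^{-y})$. Direct computation gives
$$b(y)=\frac{(1-\theta)k(y)}{1-\theta e^{-y}},\qquad g=\frac{H'}H=\frac{1/H-1-\theta+\theta H}{1-\theta},\qquad0\le\chi(s)\le\frac{\theta e^{-s}}{1-\theta},$$
together with $H'(y)\le e^{-y}/(1-\theta)$ and $h(y)\ge1-H(y)\ge(1-\theta)e^{-y}$.

Let $V=\sum_{l\ne i,j}e^{-y_l}$. We claim that
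\begin{equation}\label{sumb}
\sum_lb(y_l)\le3+(2+y_i+\log N)\,V.
\end{equation}
We use $b\le k\le1$ and the bound $k(y)\le(1+y)e^{-y}\le te^{-y}+e^{-t}$, valid for every real $t$. In (i), take $t=\log N$ for each $l\ne i,j$; this gives \eqref{sumb}. In (ii), take $t=y_i+\log N$ for the other $q-1$ members of the second group. Their terms $e^{-t}$ sum to at most $pe^{-y_i}\le1+(p-1)e^{-y_i}$. Each of the other $p-1$ members of the first group contributes at most $(1+y_i)e^{-y_i}$. So \eqref{sumb} holds again.

Now $e^{-S}\le H(y_i)H(y_j)e^{-(1-\theta)V}$ and $Ve^{-(1-\theta)V}\le1/(e(1-\theta))$. With $\Lambda=4+e^{-1}\log N$, we obtain
$$0\le A\le\frac{\theta\Lambda(1+y_i)}{(1-\theta)^2}\,H(y_i)H(y_j).$$
Further,
$$H(y_i)H(y_j)\big(g(y_i)-g(y_j)\big)\le\frac{H(y_j)-H(y_i)}{1-\theta}\le\frac{e^{-y_i}-e^{-y_j}}{(1-\theta)^2},$$
and $H(y_i)H(y_j)g(y_j)\le H'(y_j)\le e^{-y_j}/(1-\theta)^2$.

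Both $k$ and $1/(1-\theta e^{-y})$ are decreasing and convex. So Lemma \ref{klem} gives
$$b''(y)\ge(1-\theta)k''(y)\ge(1-\theta)(1+y_i)e^{-y}/6,\qquad y\ge y_i.$$
Integrate this over $[y_i,y_j]$ and over $[y_j,\infty)$, noting that $b'(\infty)=0$. With the preceding bounds, we get
$$D_i-D_j\ge Q\,(e^{-y_i}-e^{-y_j}),\qquad D_j\ge Qe^{-y_j},\qquad Q=(1+y_i)\left(\frac{1-\theta}6-\frac{\theta\Lambda}{(1-\theta)^4}\right).$$
Finally, $6\theta\Lambda\le4/5$ and $(1-\theta)^5\ge1-5\theta\ge5/6$, so $Q>0$.
\end{proof}

Combining the restrictions with the constructions gives the exact orders.

\begin{corollary}\label{exact}
Let $\kappa=1/250$, and let $K$ be a constant for which Theorems \ref{gap} and \ref{ratio} hold.
\begin{itemize}
\item[(i)] For $n\ge2$, let $\mathcal T_n$ be the set of values of $\tau$ over the generators having $\RR(p,q)$ whenever $p+q\le n$. Then
$$\Big[0,\frac\kappa{\log n}\Big]\cup\Big[1-\frac\kappa{\log n},1\Big)\subseteq\mathcal T_n\subseteq\Big[\frac{-1}{2n-3},\frac K{\log n}\Big]\cup\Big[1-\frac K{\log n},1\Big).$$
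\item[(ii)] For an integer $N\ge1$, the supremum of $\tau$ over the generators having $\RR(p,q)$ whenever $q\le Np$ lies between $\kappa/\log(N+1)$ and $K/\log(N+1)$.
\end{itemize}
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{gap} and \ref{ratio}, with Lemma \ref{known} and \eqref{tau1}. Theorem \ref{strong} supplies every value in $[1-2/(10\log n+1),1)$. By \eqref{amhtau} and continuity, Theorem \ref{weak} supplies every value in $[0,2/(270+27\log N)]$; for (i), take $N=n$.
\end{proof}

\begin{example}
For exponential systems of at most $100$ components, \eqref{main} holds under the generator of Theorem \ref{strong} with $c=24$, for which $\tau=47/49$. It also holds under the Ali--Mikhail--Haq copula with $\theta=1/44$. Under hypothesis (c), that copula with $\theta=1/30$ works for systems of every size, although (a) and (b) both fail. By Corollary \ref{indep}, (c) cannot be deleted from this last statement.
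\end{example}

Finally, we turn to the Pareto baseline of Example 3.2 of \citet{DK}. The Joe generator $\psi(s)=1-(1-e^{-s})^{1/\theta}$, $\theta\ge1$, is completely monotone, and its Kendall's tau runs through $[0,1)$; see \citet{Joe}.

\begin{theorem}\label{pareto}
Let $F(y)=1-y^{-\alpha}$ for $y\ge1$, where $\alpha>0$, and let $\psi$ be a Joe generator. Then, for all $m\ge2$ and $\bl,\bmu\in(0,\infty)^m$,
$$\bl\succeq^w\bmu\ \Rightarrow\ Y_{m:m}\le_{rh}X_{m:m}.$$
\end{theorem}
\begin{proof}
Put $\gamma=\alpha\theta$. For $y>1$ we have $h(y)=-\log(1-y^{-\gamma})$ and $b=\gamma(e^h-1)$. Hence
$$D_i=g(y_i)\big(\gamma e^{h(y_i)}-A\big).$$
With $v=e^{-s}$,
$$(1-e^{-s})\,\ell(s)=\frac1\theta\cdot\frac{v}{(1-v)^{-1/\theta}-1}.$$
The last denominator is convex in $v$ and vanishes at $0$, so this expression is increasing in $s$. That is, $\chi(s)\le1/(e^s-1)$. Since $\sum_j(e^{h(y_j)}-1)\le e^S-1$, we get $A\le\gamma$. The functions $h$ and $g=b/y$ are positive and decreasing. So $D_1\ge\cdots\ge D_m\ge0$ whenever $1<y_1\le\cdots\le y_m$.

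As $\min_i\lambda_i\le\min_i\mu_i$, Lemma \ref{crit} orders the reversed hazard rates at every $x>1/\min_i\lambda_i$. At all other $x$ the distribution function of $X_{m:m}$ vanishes. This proves the result.
\end{proof}

\section{Concluding remarks}
For exponential components, weak supermajorization orders parallel systems in the usual stochastic sense under every Archimedean copula. We have shown that the reversed hazard rate order is much more demanding. Over all systems of at most $n$ components, it confines Kendall's tau to two intervals, at $0$ and at $1$, whose lengths have exact order $1/\log n$. The condition $q\le p$ of \citet{DK}, which plays no role under independence, turns out to matter here. When it is relaxed to $q\le Np$, the dependence that can be allowed at all sample sizes has exact order $1/\log(N+1)$.

The constant $K$ produced by our proofs is very large, so Theorems \ref{gap} and \ref{ratio} identify rates and give no useful numerical bound for small systems. We have not determined the best constants. We also leave open whether the same gap occurs for other light-tailed baselines, such as the gamma distributions.

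\end{document}
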